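# The Regret Limits of Elastic Caching with Non-Volatile Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regret of optimistic caching grows as the square root of the number of wrong predictions, and this is optimal for a cache of fixed size. We determine how far it can be improved when storage is leased under a time-average budget and the timing of the errors is restricted. Consider one cache with a constant price, a budget of $C\ge2$ files per slot, $N\ge2C$ files and one prediction per slot. To every family of allowed error sets that is closed under removing errors, we assign an effective error count $m$, defined by the blocking probability of an admission control problem. The minimax regret without budget violation is $\Omega(\sqrt{Cm})$ once $m\ge144C$, and it is always $O(\sqrt{Cm}\log(N/C))$. The logarithm is necessary for some families. If at most $k\ge1$ predictions fail in any $\tau>k$ consecutive slots, the minimax regret over $T$ slots is $\Theta(T^{k/(2k+1)})$ for fixed $k,\tau,C,N$, although a constant fraction of the predictions may be wrong. One efficient policy, which knows $T$ but neither $k$ nor $\tau$, attains all these rates and respects the budget on every input.

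## I. Introduction

**Motivation.** A cache must be filled before the next request is known. Online learning policies do this with $O(\sqrt T)$ regret against the best static configuration, which is optimal for adversarial requests [2]–[4]. Mhaisen, Iosifidis and Leith [1], [5] used recommendations as predictions and replaced $T$ by the total prediction error. When each prediction names one file and $E$ is the set of slots where it fails, their regret is $O(\sqrt{|E|})$. For *elastic* caches, which lease storage under a long-term budget, they obtain regret $O(\sqrt{|E|}+T^{1-\beta})$ and budget violation $O(T^{(1+\beta)/2})$, for $\beta\in[0,1)$.

Later work supports the view that the total error is the right measure. A matching lower bound for a cache of fixed size appears in [6]. For general time-varying constraints, [7] and [8] give optimistic algorithms whose regret is again governed by the square root of the total error. In learning with hints, square-root lower bounds hold both when the bad hints come first and when they occur at random times [9].

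Section V of [1] raises a different possibility. A recommender is often *non-volatile*, in that its quality is consistent over windows of time. The meta-learner proposed there can have negative regret on favorable requests, but its worst-case bound stays at $O(\sqrt T)$. We ask whether non-volatility can improve the worst case, and by how much. For a fixed-size cache it cannot. An elastic cache, however, can shrink to the recommended files when an error is unlikely, and spend the savings when it is not.

**Contributions.** We describe non-volatility by a *guarantee*, namely a family of allowed error sets. The requests remain adversarial. Our lower bounds concern one cache with a constant price, a budget of $C\ge2$ files and $N\ge2C$. Our upper bounds hold for bipartite networks with varying prices, provided that twice the per-slot budget can be spent in one slot and that the recommended files cost at most half of that budget.

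- For every guarantee closed under removing errors, Theorems 1 and 2 determine the trade-off between regret and violation for one cache. The bounds match within a factor $O(\log(N/C))$, except in a range where the regret is already $O(C\log(N/C))$. This factor cannot be reduced in general (Proposition 1).
- Theorem 3 gives one efficient policy that adapts to every guarantee of the form "at most $k$ errors in any $\tau$ slots". Its cumulative spending never exceeds the cumulative budget.
- Section VI evaluates the bounds. The table lists the resulting orders of minimax regret with no violation, for fixed $C,N,k,\tau$ and fixed patterns.

| Guarantee on the errors | Fixed-size cache | Elastic cache |
|---|---|---|
| None | $\sqrt T$ | $\sqrt T$ |
| At most $k\ge1$ in any $\tau>k$ consecutive slots | $\sqrt T$ | $T^{k/(2k+1)}$ |
| Finitely many forbidden patterns, the smallest with $k+1\ge2$ errors | $\sqrt T$ | $T^{k/(2k+1)}$ |
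| Within $S$ outages of total length at most $T/2$, where $288C\le S\le T/2$ | $\sqrt T$ | $\sqrt S$ |
| Within a known half of the slots | $\sqrt T$ | $O(1)$ |

For instance, if the recommender is never wrong twice in a row, the minimax regret is $\Theta(T^{1/3})$. In every row, bounds based on the total error [1], [5]–[8] guarantee only $O(\sqrt T)$. To our knowledge, neither the characterization nor these rates were known.

Several ingredients are borrowed. Mixing a pessimistic and an optimistic expert comes from [1], and pairing files in a lower bound comes from [3]. Our pessimistic expert combines multiplicative weights [10], [4] with resource augmentation [11]. The mixing weights are marginal values of a dynamic program, as with bid prices [12], binomial weights [13] and hedging in game-theoretic probability [14]. Window guarantees are familiar from real-time scheduling [15].

## II. System Model and Problem Statement

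### A. Model Preliminaries

**Network.** We use the coded bipartite model of [1], with $J$ caches, $N$ unit-size files and no cost for changing the configuration. In slot $t$ the policy picks $y_t\in[0,1]^{NJ}$, and then location $i_t$ requests file $n_t$. Serving file $n$ to location $i$ from cache $j$ has a known utility $w_{nij}\in[0,1]$, which is zero if there is no link. With the best routing, the slot utility is

$$
f_t(y)=\max\Big\{\sum_j w_{n_ti_tj}z_j:\ 0\le z_j\le y_{n_tj},\ \sum_j z_j\le1\Big\}.
$$

This defines a concave function with values in $[0,1]$ for all $y\ge0$. Truncating the entries of $y$ at 1 does not change its value. By linear programming duality,

$$
f_t(y)=\min_{\kappa\in[0,1]}\Big\{\kappa+\sum_j(w_{n_ti_tj}-\kappa)_+\,y_{n_tj}\Big\},
$$

so $f_t$ has a supergradient in $[0,1]^{NJ}$ at every point.

**Recommendations.** Before choosing $y_t$, the policy receives a list of predicted requests. Slot $t$ is an *error* if $(n_t,i_t)$ is not on the list. We write $E$ for the set of errors and $\xi_t$ for the indicator of $t\in E$. The configuration $y^{\rm op}_t$ stores each predicted file at the caches linked to its location, and stores nothing else. It maximizes $f_t$ whenever $t\notin E$.

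**Leasing.** The prices $s_j^t\ge0$ are also announced before $y_t$ is chosen. A configuration costs $s_t(y)=\sum_{n,j}s_j^ty_{nj}$, and the budget is $b>0$ per slot. We assume throughout:

- **(A1)** Every configuration with $s_t(y)\le2b$ can be leased.
- **(A2)** The recommended files satisfy $s_t(y_t^{\rm op})\le b/2$.

**Basic system.** The lower bounds use one cache, one location, unit utilities, unit price and one predicted file per slot. The budget is an integer $b=C\ge2$, and $N\ge2C$. These bounds hold even when the leasable space is unlimited.

### B. Problem Statement

**Benchmark.** As in [1, Sec. IV], the benchmark is static and meets the budget in every slot. Let $C$ bound its total storage, with $1\le C\le\min\{NJ,T\}$. (In [1], this symbol denotes the leasable space.) Let $y^\star$ maximize $\sum_tf_t(y)$ over $y\in[0,1]^{NJ}$, subject to $\|y\|_1\le C$ and $s_t(y)\le b$ for all $t$. The regret and the violation are

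$$
R_T=\sum_{t=1}^T\big(f_t(y^\star)-f_t(y_t)\big),\qquad V_t=\sum_{t'=1}^t\big(s_{t'}(y_{t'})-b\big).
$$

The horizon $T$ is known. We set $L=\ln(eNJ/C)$ and $\Lambda=CL\ge1$.

**Guarantees.** A guarantee $\mathcal G$ is a nonempty family of subsets of $\{1,\dots,T\}$ that is closed under taking subsets. Thus a correct prediction never breaks it. For $0\le V\le bT$, consider the policies that have $V_T\le V$ on all inputs with $E\in\mathcal G$. We denote by $R^\star(\mathcal G,V)$ the infimum of their worst-case regret on these inputs. For randomized policies, regret and violation are taken in expectation.

**Blocking probability.** Suppose each slot has an *arrival* with probability $p$, independently. A *gate* declares each slot open or closed, using only the earlier arrivals. Arrivals in open slots are accepted, and the accepted set must always belong to $\mathcal G$. Let $B(p)$ be the smallest expected fraction of closed slots. The smallest expected number of rejected arrivals is then $pTB(p)$.

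There are finitely many deterministic gates and randomization does not help, so $B$ is continuous. It is also nondecreasing, because a gate can add fictitious arrivals to simulate a higher rate. We define the *effective error count* $m$ and the regret scale $\Psi$ by

$$
m=\max\Big\{x\in[C,T]:\ B(x/T)\le\sqrt{C/x}\Big\},\qquad
\Psi=\min\Big\{\sqrt{Cm},\ \frac{CbT}{V}\Big\}. \tag{1}
$$

For $V=0$ this means $\Psi=\sqrt{Cm}$. If $m<T$, continuity gives $B(m/T)=\sqrt{C/m}$.

## III. Lower Bounds for Elastic Caching

Moving budget between slots is useless when storage has the same marginal value in all of them. Independent errors create this situation, but they may break the guarantee. Our adversary passes them through a gate, and it loses only through the closed slots.

**Lemma 1.** *In the basic system, let $0<p\le1/2$ and $\mu=pT/(C-1)$. Then*

$$
R^\star(\mathcal G,V)\ge\frac{pT}{2}\left[\frac{(1-B(p))^{3/2}}{\sqrt{1+3\mu}}-B(p)-\frac{V}{(C-1)T}\right].
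$$

*Proof.* The prediction is always file 0. Let $Q_0$ count the requests for this file. Suppose that, given the past, slot $t$ requests file 0 with probability $\pi_t\ge\lambda$ and each other file with probability at most $\lambda$. The conditional expected utility is then at most

$$
(\pi_t-\lambda)y_{t,0}+\lambda\|y_t\|_1\le\pi_t+\lambda(\|y_t\|_1-1).
$$

Summing over $t$ and using the budget gives

$$
\mathbb E\sum_tf_t(y_t)\le\mathbb EQ_0+\lambda\big((C-1)T+V\big). \tag{2}
$$

Now form $C-1$ disjoint pairs of other files. Generate arrivals at rate $p$, label each with an independent uniform file from these pairs, and apply an optimal gate that ignores the labels. A slot with an accepted arrival requests its label, and every other slot requests file 0. The error set is the accepted set, so it belongs to $\mathcal G$. This input does not depend on the policy, and (2) holds with $\lambda=p/(2(C-1))$.

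Fix a pair. Let $K$ be the sum of its two request counts and $Z$ their difference. Write $B=B(p)$. Then $\mathbb EK=\mu(1-B)$, and $K$ is dominated by a binomial variable of mean $\mu$. Given $K$, the variable $Z$ is a sum of $K$ independent signs. Hence

$$
\mathbb EZ^2=\mu(1-B),\qquad \mathbb EZ^4=\mathbb E[K+3K(K-1)]\le\mu+3\mu^2.
$$

Hölder's inequality yields

$$
\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\frac{\mu(1-B)^{3/2}}{\sqrt{1+3\mu}}.
$$

The benchmark can store file 0 and the more requested file of each pair. Its expected utility is therefore at least $\mathbb EQ_0+(C-1)\,\mathbb E[K+|Z|]/2$. Subtracting (2) bounds the expected regret from below as claimed, and some input attains at least this expectation. ∎

> **Theorem 1.** *In the basic system, for every guarantee $\mathcal G$:*
>
> *(a) If $\Psi\ge12C$, then $R^\star(\mathcal G,V)\ge\Psi/256$.*
>
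> *(b) If $\mathcal G$ contains a set of size $M\ge C$, then every policy restricted to $\|y_t\|_1\le C$ has worst-case regret at least $\sqrt{CM}/8$ on inputs with $E\in\mathcal G$.*

*Proof.* (a) Put $\varepsilon=C/\Psi=\max\{\sqrt{C/m},\,V/(CT)\}\le1/12$. Choose $p$ so that $\mu=(12\varepsilon)^{-2}\ge1$. Then $pT\le m/144$, so $p\le1/2$ and $B(p)\le B(m/T)\le\varepsilon$. Moreover,

$$
(1-B(p))^{3/2}\ge\frac78,\qquad \sqrt{1+3\mu}\le\frac1{6\varepsilon},\qquad \frac{V}{(C-1)T}\le2\varepsilon.
$$

Lemma 1 gives

$$
R^\star(\mathcal G,V)\ge\frac{C-1}{288\varepsilon^2}\Big(\frac{21}{4}\varepsilon-3\varepsilon\Big)=\frac{C-1}{128\varepsilon}\ge\frac{\Psi}{256}.
$$

(b) Outside the given set, predict and request file 0. The configuration used in Lemma 1 serves all these requests. Inside the set, use the construction of that lemma with horizon $M$, rate $p=1/2$ and a gate that is always open. The policy uses at most $CM$ units of storage over these slots. Since $\mu\le M/C$, its regret is at least $(M/4)/\sqrt{4M/C}=\sqrt{CM}/8$. ∎

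**Discussion.** A fixed-size cache can achieve regret $2\sqrt{2C|E|}$ [6, Thm. 2]. By part (b), its minimax regret thus depends only on the largest allowed number of errors, whatever their timing. Part (a) leaves room for improvement when the cache is elastic, since $m$ can be much smaller than that number. We show next that this room can be used.

## IV. Optimistic Caching with Savings

We combine two experts. The optimistic expert proposes $y_t^{\rm op}$, which costs at most half the budget. The pessimistic expert ignores the predictions and may overspend by a fraction $\delta\in(0,1]$.

The pessimistic expert starts from the vector $v_1$ whose entries all equal $C/(NJ)$. In slot $t$ it computes, entry by entry,

$$
u_{nj}^t=v_{nj}^te^{-\nu_ts_j^t},\qquad y_t^{\rm pe}=\min\{1,(1+\delta)u_t\},\qquad v_{nj}^{t+1}=u_{nj}^te^{\delta g_{nj}^t}. \tag{3}
$$

Here $\nu_t\ge0$ is the smallest number for which $s_t(u_t)\le b$. The vector $g_t\in[0,1]^{NJ}$ is a supergradient of $f_t$ at $(1+\delta)u_t$, computed after the request. Given a weight $\alpha_t\in[0,1]$, the system deploys

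$$
y_t=(1-\alpha_t)\,y_t^{\rm pe}+\alpha_t\,y_t^{\rm op}. \tag{4}
$$

**Lemma 2.** *On any interval of slots at whose start (3) is initialized, the decisions (4) satisfy*

$$
\sum_t\big(f_t(y^\star)-f_t(y_t)\big)\le\frac\Lambda\delta+\sum_t\xi_t\alpha_t,
\qquad s_t(y_t)-b\le b\Big(\delta-\frac{\alpha_t}2\Big).
$$

*Proof.* Let $H(u)=\sum_{n,j}\big(y^\star_{nj}\ln(y^\star_{nj}/u_{nj})-y^\star_{nj}+u_{nj}\big)\ge0$. Since $y^\star_{nj}\le1$ and $\|y^\star\|_1\le C$, we have $H(v_1)\le C\ln(NJ/C)+C=\Lambda$. Either $\nu_t=0$ or $s_t(u_t)=b$, so

$$
H(u_t)-H(v_t)=\nu_ts_t(y^\star)-\sum_{n,j}u^t_{nj}\big(e^{\nu_ts_j^t}-1\big)\le\nu_t\big(s_t(y^\star)-s_t(u_t)\big)\le0.
$$

For $g\in[0,1]$ we have $e^{\delta g}-1\le\delta(1+\delta)g$. Together with the supergradient inequality, this gives

$$
H(v_{t+1})-H(u_t)\le-\delta\,g_t^\top\big(y^\star-(1+\delta)u_t\big)\le-\delta\big(f_t(y^\star)-f_t(y_t^{\rm pe})\big).
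$$

Telescoping bounds the regret of the pessimistic expert by $\Lambda/\delta$. By concavity, $f_t(y_t)\ge f_t(y_t^{\rm pe})-\xi_t\alpha_t$, which proves the first claim. The second follows from $s_t(y_t)\le(1-\alpha_t)(1+\delta)b+\alpha_tb/2$. In particular $s_t(y_t)\le2b$, so $y_t$ can be leased. ∎

We therefore need weights whose sum is large over all slots and small over the errors. The admission control problem supplies them.

> **Theorem 2.** *For every network satisfying (A1) and (A2), every guarantee $\mathcal G$ and every $0\le V\le bT$,*
> $$R^\star(\mathcal G,V)\le7L\Psi.$$

*Proof.* If $V>0$, the choice $\alpha_t=0$ and $\delta=V/(bT)$ gives regret at most $LCbT/V$ and violation at most $V$. It remains to achieve regret $7Lr$ with $V_T\le0$, where $r=\sqrt{Cm}\ge1$.

Set $\delta=\frac14\sqrt{C/m}$, so that $\Lambda/\delta=4Lr$. By Lemma 2, it suffices to choose each $\alpha_t$ from the past errors so that

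$$
\sum_t\alpha_t\ge2\delta T\quad\text{and}\quad\sum_t\xi_t\alpha_t\le3r\qquad\text{for all }E\in\mathcal G. \tag{5}
$$

If $m>T/2$, the constant $\alpha_t=2\delta$ works. Assume $m\le T/2$ and put $p=2m/T\le1$.

*Step 1: a capped dynamic program.* For $A\subseteq\{1,\dots,t-1\}$, set $U_t(A)=\infty$ if $A\notin\mathcal G$. For $A\in\mathcal G$, set $U_{T+1}(A)=0$ and

$$
a_t(A)=\min\{1,\ U_{t+1}(A\cup\{t\})-U_{t+1}(A)\},\qquad
U_t(A)=\min\{2r,\ U_{t+1}(A)+p\,a_t(A)\}. \tag{6}
$$

This is the expected number of future rejections for a gate that may also quit at cost $2r$. The second term in the last minimum equals

$$
(1-p)U_{t+1}(A)+p\min\{1+U_{t+1}(A),\ U_{t+1}(A\cup\{t\})\}.
$$

Backward induction therefore shows that $U_t$ is nonnegative and nondecreasing in $A$. Hence $a_t(A)\in[0,1]$.

*Step 2: $U_1(\emptyset)\ge r$.* Suppose not. We construct a gate for arrivals of rate $p/2=m/T$. Let $A_t$ be the set accepted before slot $t$, let $X_t=U_t(A_t)$, and let $\sigma$ be the first slot with $X_t=2r$, or $\infty$ if there is none. Before $\sigma$, the gate is open exactly when $a_t(A_t)<1$, which ensures $A_t\cup\{t\}\in\mathcal G$. From $\sigma$ on it is closed.

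In a closed slot before $\sigma$, (6) gives $X_{t+1}-X_t=-p$. In an open slot it gives $X_{t+1}-X_t=(\zeta_t-p)a$, where $\zeta_t$ indicates an arrival and $a=a_t(A_t)$. This increment has nonpositive conditional mean. Since $X_t\ge0$, the expected number of closed slots before $\sigma$ is at most $X_1/p<r/p$.

In an open slot we also have, using $e^a-1\le2a$,

$$
\mathbb E\big[e^{X_{t+1}-X_t}\mid A_t\big]=e^{-pa}\Big(1+\frac p2(e^a-1)\Big)\le1.
$$

Thus $e^{X_t}$, stopped at $\sigma$, is a supermartingale, and $\Pr\{\sigma<\infty\}\le e^{X_1-2r}<e^{-r}\le1/(2r)$. It follows that

$$
B(m/T)<\frac r{pT}+\frac1{2r}\le\sqrt{C/m}.
$$

This contradicts the equality noted after (1).

*Step 3: the weights.* Now let $A_t=E\cap\{1,\dots,t-1\}$ for the actual error set $E\in\mathcal G$. Write $X_t=U_t(A_t)$ and $a_t=a_t(A_t)$. By (6),

$$
X_{t+1}-X_t\ge(\xi_t-p)a_t. \tag{7}
$$

Summing over all slots gives $p\sum_ta_t\ge X_1\ge r$. Let $t_0$ be the first slot with $p\sum_{t\le t_0}a_t\ge r$. Use $\alpha_t=a_t$ for $t\le t_0$ and $\alpha_t=0$ afterwards. Then $\sum_t\alpha_t\ge r/p=2\delta T$. Summing (7) up to $t_0$ gives

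$$
\sum_t\xi_t\alpha_t\le p\sum_{t\le t_0}a_t+X_{t_0+1}-X_1\le(r+1)+2r-r\le3r.
$$

This proves (5). ∎

**Discussion.** In the basic system, the minimax regret lies between $\Psi/256$ and $7L\Psi$ whenever $\Psi\ge12C$, and it is below $84CL$ otherwise. The gap does not depend on $T$ or $\mathcal G$. With no restriction on the errors, $B=0$ and $m=T$. A violation of order $T^{3/4}$, which [1, Thm. 2] pairs with regret $O(\sqrt T)$, then corresponds to minimax regret $\Theta(T^{1/4})$ for fixed $C$ and $N$.

The policy of Theorem 2 has three limitations. It must know $\mathcal G$, its dynamic program can be exponentially large, and it may exceed the budget if the guarantee fails. We now remove all three for window guarantees.

## V. Caching with Unknown Windows

For integers $1\le k<\tau\le T$, let $\mathcal W_{k,\tau}$ contain the sets with at most $k$ elements in any $\tau$ consecutive slots. After an error, this guarantee excludes $k$ further errors in the next $\tau-1$ slots. Independent errors would produce that event with positive probability. Our policy saves by betting against it, and it moves to another pair $(k,\tau)$ when it loses a bet.

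> **Algorithm SSC: Save-and-Spend Caching**
>
> **Input:** $T$, $C$, $b$ and the network.
>
> **Phase 1.** Deploy $y_t^{\rm op}$ until $\lceil\Lambda\rceil$ errors have occurred.
>
> **Phase $\phi=2,3,\dots$** Set $\delta=2^{-\phi}$ and $p=16\Lambda/(\delta^2T)$. Restart (3), and deploy (4) with the weights below. The phase ends when its last stage ends.
>
> *Stage 0.* Use $\alpha_t=2\delta$ until $\lceil pT\rceil$ errors have occurred in this stage.
>
> *Stage $k=1,\dots,\lfloor\phi/3\rfloor$.* Set $h_k=k\lceil8\delta^{1/k}/p\rceil$ and repeat this cycle:
>
> 1. *Wait.* Use $\alpha_t=2\delta$ up to and including the next error.
> 2. *Save.* For the next $h_k$ slots use $\alpha_t=2\delta+a_t/2$, where $a_t=\Pr\{\mathrm{Bin}(\ell_t,p)=k-1-k_t\}$. Here $\ell_t$ counts the slots of this step after $t$, and $k_t$ counts its errors before $t$. If the step incurs $k$ errors, end the stage at once.
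> 3. *Spend.* Use $\alpha_t=0$ for $\lfloor W/(4\delta)\rfloor$ slots, where $W=\sum a_t$ over the preceding save step.

Stage 0 can end before the horizon only if $p<1$, so the binomial probabilities are well defined. Also $\alpha_t\le1$, because $\delta\le1/4$. Each slot requires one multiplicative update, a scalar search for $\nu_t$ and at most one binomial probability.

> **Theorem 3.** *Under (A1) and (A2), on every input, Algorithm SSC ensures $V_t\le0$ for all $t\le T$ and*
> $$R_T\le536\sqrt{\Lambda|E|}.$$
> *For every pair $(k,\tau)$ with $E\in\mathcal W_{k,\tau}$, it also ensures*
> $$R_T\le2144\,\Lambda\Big(\frac{kT}{\tau\Lambda}\Big)^{\frac k{2k+1}}.$$

*Proof.* *Budget.* By (A2) and Lemma 2, no slot of Phase 1, of Stage 0 or of a wait step costs more than $b$. A save slot costs at most $b-ba_t/4$, so a full save step sets aside at least $bW/4$. The following spend step exceeds the budget by at most $b\delta$ per slot, and thus by at most $bW/4$ in total. Hence $V_t\le0$ throughout.

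*One cycle.* During a save step of Stage $k$, put $\Pi_t=\Pr\{\mathrm{Bin}(\ell_t+1,p)\ge k-k_t\}$. Conditioning on one trial gives

$$
\Pi_{t+1}-\Pi_t=(\xi_t-p)a_t. \tag{8}
$$

If the step ends with fewer than $k$ errors, the value after its last slot is 0.

To bound the initial value $\Pi$, let $x=\delta^{1/k}\le1/8$ and split the $h_k$ trials into $k$ equal blocks. Each block contains a success with probability at least $1-e^{-8x}\ge4x$. Therefore $\Pi\ge4^k\delta\ge4k\delta$.

A completed cycle has at most $k$ errors in its wait and save steps together. Summing (8), its errors have total weight

$$
\sum_t\xi_t\alpha_t\le2\delta k+\frac{pW-\Pi}2\le\frac{pW}2.
$$

The cycle lasts at least $1+\lfloor W/(4\delta)\rfloor\ge W/(4\delta)$ slots. This weight is therefore at most $2\delta p$ times its length.

*One phase.* We bound $\sum_t\xi_t\alpha_t$ over Phase $\phi\ge2$. The completed cycles contribute at most $2\delta pT=32\Lambda/\delta$. Stage 0 contributes at most $2\delta(pT+1)\le33\Lambda/\delta$. Stage $k$ has at most one incomplete cycle, which contributes at most $k+1$, and $\sum_{1\le k\le\phi/3}(k+1)\le2^\phi\le\Lambda/\delta$.

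By Lemma 2, the phase has regret at most $67\Lambda2^\phi$. Phase 1 obeys the same bound, since its regret is at most its number of errors. If $\phi^\star$ is the last phase used, then

$$
R_T\le134\,\Lambda\,2^{\phi^\star}. \tag{9}
$$

*The first regret bound.* If $\phi^\star=1$, then $|E|\le2\Lambda$ and $R_T\le|E|\le\sqrt{2\Lambda|E|}$. If $\phi^\star=2$, then $|E|\ge\Lambda$. If $\phi^\star\ge3$, Stage 0 of the previous phase shows that $|E|\ge16\Lambda4^{\phi^\star-1}$. In the last two cases $2^{\phi^\star}\le4\sqrt{|E|/\Lambda}$, and (9) gives the claim.

*The second regret bound.* Put $M=kT/\tau$ and $\rho=(\Lambda/M)^{1/(2k+1)}$. We must show $R_T\le2144\,\Lambda\rho^{-k}$, where $\Lambda\rho^{-k}=\sqrt{\Lambda M\rho}$. Since $|E|\le k\lceil T/\tau\rceil\le2M$, the first bound proves this when $\rho>1/8$.

Otherwise, let $\phi$ be the smallest integer with $\delta=2^{-\phi}\le\rho^k$. Then $\phi\ge3k$, so Phase $\phi$ has a Stage $k$. In that stage,

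$$
\frac{8\delta^{1/k}}p=\frac{\delta^{(2k+1)/k}\,T}{2\Lambda}\le\frac T{2M}=\frac\tau{2k}\le\Big\lfloor\frac{\tau-1}k\Big\rfloor.
$$

The last inequality holds because the integer $q=\lfloor(\tau-1)/k\rfloor\ge1$ satisfies $\tau\le k(q+1)\le2kq$. Thus $h_k\le\tau-1$. Ending this stage would require $k+1$ errors within $\tau$ consecutive slots, which is impossible. Hence $\phi^\star\le\phi$. As $2^\phi<2\rho^{-k}$, (9) gives $R_T\le268\,\Lambda\rho^{-k}$. ∎

**Discussion.** SSC is given no promise about the recommender, and $k$ and $\tau$ can be chosen in hindsight. For example, if the longest run of wrong predictions has length $k$, with $1\le k<T$, the theorem applies with $\tau=k+1$. Perfect predictions give $R_T\le0$. Compared with [1, Thm. 2], both the $T^{1-\beta}$ term and the violation disappear. On unstructured errors in the basic system, however, our bound is larger than that of [6] by a factor of order $\sqrt L$. We have not optimized the constants.

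## VI. Evaluation of the Bounds

We now evaluate the results for specific guarantees. Throughout this section we use the basic system and $V=0$.

**Windows and patterns.** Let $\mathcal F$ be a nonempty finite collection of finite sets of integers. The guarantee $\mathcal G_{\mathcal F}$ allows the error sets that contain no translate of a member of $\mathcal F$.

> **Corollary 1.** *(a) If $M=kT/\tau\ge8000C$, then*
> $$\frac C{423}\Big(\frac MC\Big)^{\frac k{2k+1}}\le R^\star(\mathcal W_{k,\tau},0)\le2144\,L^{\frac{k+1}{2k+1}}\,C\Big(\frac MC\Big)^{\frac k{2k+1}}.$$
> *(b) Fix $C$, $N$ and $\mathcal F$, and let the smallest member of $\mathcal F$ have $k+1\ge2$ elements. Then $R^\star(\mathcal G_{\mathcal F},0)=\Theta(T^{k/(2k+1)})$ as $T\to\infty$.*

*Proof.* (a) The upper bound is Theorem 3. For the lower bound, close the gate exactly when $k$ arrivals were accepted in the preceding $\tau-1$ slots. A union bound gives

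$$
B(x/T)\le\binom{\tau-1}k\Big(\frac xT\Big)^k\le\Big(\frac{ex}M\Big)^k.
$$

Take $x=(C/e)(M/C)^{2k/(2k+1)}$. Then $144C\le x\le T$ and $B(x/T)\le(C/M)^{k/(2k+1)}\le\sqrt{C/x}$. So $m\ge x$, and Theorem 1(a) gives the claim because $256\sqrt e<423$.

(b) Choose $\tau$ so that every member of $\mathcal F$ fits within $\tau$ consecutive slots. Then $\mathcal W_{k,\tau}\subseteq\mathcal G_{\mathcal F}$, and part (a) gives the lower bound.

For the upper bound, place $\lfloor T/\tau\rfloor$ disjoint translates of a smallest member of $\mathcal F$ in the horizon. Each is filled with arrivals with probability $p^{k+1}$, and any gate must then reject one of them. Thus $B(p)\ge p^k/(2\tau)$ for $T\ge\tau$. By (1), $(m/T)^k\le2\tau\sqrt{C/m}$, so $m=O(T^{2k/(2k+1)})$. Theorem 2 completes the proof. ∎

**Outages.** Let $\mathcal O_S$ contain the sets that can be covered by at most $S$ intervals of total length at most $T/2$. The policy knows $S$ but not the intervals.

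> **Corollary 2.** *If $288C\le S\le T/2$, then*
> $$\frac{\sqrt{CS/2}}{256}\le R^\star(\mathcal O_S,0)\le12\sqrt{\Lambda S}+8\Lambda.$$

*Proof.* Every set of at most $S$ slots is allowed, so a gate may stay open until it has accepted $S$ arrivals. Chebyshev's inequality gives $B(S/(2T))\le2/S\le\sqrt{2C/S}$. Hence $m\ge S/2\ge144C$, and Theorem 1(a) applies.

For the upper bound, let $h=\lfloor T/(4S)\rfloor$. Call a slot *quiet* if none of the preceding $h$ slots is an error. At most $T/2+Sh\le3T/4$ slots are not quiet. Errors in quiet slots are more than $T/(4S)$ apart, so there are at most $4S$ of them. Set $\delta=\frac18\min\{1,\sqrt{\Lambda/S}\}$, and use $\alpha_t=8\delta$ in quiet slots and $\alpha_t=0$ elsewhere. Lemma 2 gives $V_T\le0$ and $R_T\le\Lambda/\delta+32\delta S\le12\sqrt{\Lambda S}+8\Lambda$. ∎

**A known schedule.** In the experiments of [1], accurate and adversarial periods of equal length alternate. Let $T\ge4C$ be even, and let $\mathcal H$ contain all subsets of a given set of $T/2$ slots. A gate must be closed outside this set and can be open inside it. Hence $B(p)=1/2$, $m=4C$ and $\Psi=2C$.

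> **Proposition 1.** *If $N\ge404C$ and $T$ is sufficiently large in terms of $N$, then*
> $$\frac C4\Big\lfloor\frac16\ln\Big\lfloor\frac NC\Big\rfloor\Big\rfloor\le R^\star(\mathcal H,0)\le14\,C\ln\frac{eN}C.$$

*Proof.* The upper bound is Theorem 2. For the lower bound, put $G=\lfloor N/C\rfloor$ and $h=\lfloor(\ln G)/6\rfloor\ge1$. Always predict file 0, and form $C-1$ disjoint groups of $G$ other files. In each slot where errors are allowed, draw the request independently, giving every grouped file probability $\lambda=h/T$. All remaining requests are for file 0. For large $T$, inequality (2) bounds the policy's expected utility by $\mathbb EQ_0+(C-1)h$.

As $T\to\infty$, the request counts within a group converge in distribution to $G$ independent Poisson variables of mean $h/2$. Each of these equals $2h$ with probability at least $e^{-h/2}4^{-2h}\ge e^{-4h}$, and $Ge^{-4h}\ge e^2$. So, for large $T$, the largest count in the group is at least $2h$ with probability at least $3/4$.

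Storing file 0 and the most requested file of each group earns at least $\mathbb EQ_0+\frac32(C-1)h$ in expectation. The regret is therefore at least $(C-1)h/2\ge Ch/4$. ∎

**Discussion.** On a known schedule the minimax regret is bounded in $T$, but it grows with the library. Here it has order $L\Psi$, so the factor $L$ in Theorem 2 cannot be replaced by one of smaller order for all guarantees.

## VII. Conclusions

For a fixed-size cache, the worst-case regret depends only on how many predictions may fail. For a single elastic cache it depends on how large a stream of independent errors the guarantee can admit with little blocking. This quantity determines the trade-off between regret and violation up to a factor logarithmic in $N/C$, outside a range where the regret is already $O(C\log(N/C))$. It yields the exponents $k/(2k+1)$ for finitely many forbidden patterns, and one efficient policy attains them for all window guarantees. Two questions remain open: whether the library size can be removed from Corollary 1(a), and how the lower bound depends on the network topology.
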